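# The Minimal Order of Smooth Regulators for Nash Equilibrium Seeking with Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xu and Yin steer $N$ players with unknown control directions and unknown parameters to a Nash equilibrium, using two or six regulator states per player. This paper determines how far that number can be reduced. The players are strict-feedback systems of order $n\ge2$ whose uncertain input-channel terms do not vanish at the equilibrium. The regulators are smooth and time-invariant, and must give boundedness and convergence for all parameter values and all initial states, including their own. The minimal total number of states is $N$. However, a Hopf bifurcation argument shows that every regulator with $N$ states is slow: for matched uncertainty and a constant reference, its integral absolute error is infinite for almost all parameters and initial states. One additional state for the whole network removes this obstruction. On every connected graph we construct a one-hop regulator with $N+1$ states whose integral absolute error, for exponentially convergent references, is finite for almost all parameters and all initial states. The counts do not depend on $n$, and knowing the control directions would not lower them.

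## 1 Introduction

When a game is played by vehicles or mobile sensors, the actions are outputs of uncertain dynamical systems. A Nash equilibrium seeker must then locate the equilibrium and also hold the players there. Ye, Xu and Yin [1] treated the case in which even the signs of the control coefficients are unknown. An optimization module taken from [2] produces a reference that converges to the equilibrium, and each player follows it with a regulator built from Nussbaum gains [3], [4] and parameter estimates. This regulator has two states per player for single and double integrators. It has six for second-order players with two unknown directions. The authors suggest backstepping for higher orders, which adds further gains and estimates. It is natural to ask which of these states are needed, and whether the players can share them over the network that they already use.

Several low-order designs are known. A single state that scans a family of feedback laws can stabilize large classes of systems whose equilibrium input is known [5], [6]. Nonlinear PI control handles uncertain first-order systems of unknown direction with one integrator [7]. Tyukin et al. [8] showed that a slow search coupled to a contracting system can converge to a weak, Lyapunov-unstable attractor. Funnel controllers [9] need no internal state, but they depend explicitly on time.

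The lower bounds that we know of are of a different kind. The internal model principle [10] calls for one integrator per player, and local minimal-order results for nonlinear regulation are given in [11]. Byrnes, Helmke and Morse [12] bound the order of a smooth adaptive stabilizer through the linear compensators of each individual plant. Such arguments cannot give more than $N$ states here, because any single plant is locally exponentially regulated by state feedback and $N$ integrators. To our knowledge, the exact order has not been determined before, even for one second-order player.

The contributions are as follows. They concern smooth time-invariant regulators that work for all parameters and all initial states.

1. If the uncertainty in each input channel is active at the equilibrium, at least $N$ states are needed. For integrator chains of order $n\ge2$ with such uncertainty and a constant reference, a regulator with exactly $N$ states has no exponentially stable equilibrium. Its error is non-integrable for almost all parameters and initial states. This holds even for centralized regulators that know the game and the control directions (Theorem 1).
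2. For exponentially convergent references, one state per player suffices for strict-feedback players of any order, with all directions unknown. The error is $O(1/t)$ on an open set of initial states, so the exponent in the lower bound is sharp (Theorem 2).
3. On any connected graph, $N+1$ states suffice to make the error integrable for almost all parameters and all initial states, provided the reference error is integrable. The extra state acts as one adaptive gain for the network, although no player stores or knows it. If the players measure their own gradients, no optimization module is needed (Theorem 3).

Section 2 gives preliminaries and Section 3 formulates the problem. Section 4 contains the main results. Section 5 gives the exact order for every undirected graph, Section 6 works out an example, and Section 7 concludes.

## 2 Preliminaries

Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, and "almost all" refers to Lebesgue measure. Differential inequalities for locally Lipschitz functions hold almost everywhere. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

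A real matrix $J$ is *hyperbolic* if it has no eigenvalue on the imaginary axis. The polynomial
$$\Xi(J)=\det(J\otimes I+I\otimes J)$$
is the product of all sums of two eigenvalues of $J$. Hence $\Xi(J)\neq0$ if $J$ is Hurwitz, and $J$ is hyperbolic if $\Xi(J)\ne0$.

**Lemma 1** (Hopf bifurcation with nonzero crossing number [13], [14]). *Let $f(\xi,\tau)$ be smooth, with $f(0,\tau)=0$ and $J_\tau=D_\xi f(0,\tau)$ invertible for $\tau\in[\tau_0,\tau_1]$. Suppose that $J_\tau$ is hyperbolic except at finitely many interior points, and that $J_{\tau_0}$ and $J_{\tau_1}$ have different numbers of eigenvalues with positive real part. Then every neighborhood of $0$ contains a nonconstant periodic orbit of $\dot\xi=f(\xi,\tau)$ for some $\tau\in(\tau_0,\tau_1)$.*

The next lemma is proved by a standard cone argument.

**Lemma 2.** *Let $f$ be smooth with $f(0)=0$, and suppose that $J=Df(0)$ is not Hurwitz. Then the initial states from which the solution of $\dot\xi=f(\xi)$ tends to $0$ and satisfies $\int_0^\infty|\xi|\,dt<\infty$ form a null set.*

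*Proof:* Let $Z_c\ne\{0\}$ and $Z_s$ be the invariant subspaces of $J$ for the eigenvalues with nonnegative and negative real part. Choose $\gamma>0$ and an inner product in which these subspaces are orthogonal and
$$\langle J\delta_c,\delta_c\rangle\ge-\gamma|\delta_c|^2,\qquad \langle J\delta_s,\delta_s\rangle\le-3\gamma|\delta_s|^2 .$$
Take a closed ball about $0$ on which $\|Df-J\|\le\gamma$. Let $S_M$ be the set of initial states whose solutions stay in this ball, tend to $0$ and satisfy $\int|\xi|\le M$. The set in the lemma is a countable union of preimages of the sets $S_M$ under time-$t$ maps. By Fubini's theorem it suffices to show that $S=S_M\cap\Sigma$ is null in each affine plane $\Sigma$ parallel to $Z_c$.

Differences of solutions in the ball, and solutions of the variational equation, satisfy $\dot\delta=(J+\Gamma(t))\delta$ with $\|\Gamma\|\le\gamma$. Therefore
$$\tfrac{d}{dt}\left(|\delta_c|^2-|\delta_s|^2\right)\ge-4\gamma\left(|\delta_c|^2-|\delta_s|^2\right),$$
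and the cone $|\delta_c|>|\delta_s|$ is forward invariant. Let $\pi$ be the projection onto $Z_c$, and let $\psi_t$ be the time-$t$ map restricted to $\Sigma$ and followed by $\pi$. By cone invariance, $\psi_t$ is injective on $S$. Moreover, its derivative $Y$ at a point of $S$ obeys
$$\dot Y=\big(J|_{Z_c}+\pi\Gamma(t)(I+H(t))\big)Y$$
for some $H(t):Z_c\to Z_s$ with $\|H\|\le1$. Here $\|\Gamma\|=O(|\xi|)$ and $\operatorname{tr}J|_{Z_c}\ge0$. Liouville's formula gives $\det Y\ge e^{-CM}$, with $C$ independent of $t$ and of the point.

Consequently, the measure of $\{a\in S:|\psi_t(a)|\le\rho\}$ is at most $e^{CM}$ times the volume of a ball of radius $\rho$ in $Z_c$. Letting $t\to\infty$ and then $\rho\to0$ shows that $S$ is null. $\Box$

## 3 Problem Formulation

Player $i\in\mathcal N=\{1,\dots,N\}$ has the state $X_i=(x_{i1},\dots,x_{in})$, governed by
$$\dot x_{ij}=b_{ij}x_{i,j+1}+\phi_{ij}(x_{i1},\dots,x_{ij})\theta_{ij},\qquad j=1,\dots,n, \tag{1}$$
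where $x_{i,n+1}=u_i$ is the control input. The functions $\phi_{ij}$ are smooth and known. The constants $b_{ij}\ne0$ and $\theta_{ij}\in\mathbb R$ are unknown, and a value of $(b,\theta)$ is called a *plant*. The three models of [1] are special cases with $n\le2$.

Write $X=(X_1,\dots,X_N)$. The action profile is $\mathbf x=(x_{11},\dots,x_{N1})$, and player $i$ has the cost $f_i(\mathbf x)$.

**Assumption 1.** The costs are smooth, and $\mathcal P(\mathbf x)=(\partial f_i/\partial x_{i1})_{i\in\mathcal N}$ is globally Lipschitz and strongly monotone.

The game then has a unique Nash equilibrium $\mathbf x^*=(x_1^*,\dots,x_N^*)$, which is the zero of $\mathcal P$. An optimization module supplies a continuous bounded reference $\mathbf y(t)$. The fixed-gain module of [1] gives $\mathbf y\to\mathbf x^*$ exponentially, and the adaptive one gives $\mathbf y-\mathbf x^*\in L^2$ (see the proofs of Lemmas 3 and 4 in [1]). Both give $\mathbf y\equiv\mathbf x^*$ when started at their rest state.

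**Definition 1.** A *regulator of order $\nu$* is a system
$$\dot w=F(X,w,\mathbf y),\qquad \mathbf u=U(X,w,\mathbf y),\qquad w\in\mathbb R^\nu, \tag{2}$$
with $F$ and $U$ smooth. It *succeeds* for a plant and a reference if, from every $(X(0),w(0))$, the solution exists and is bounded on $[0,\infty)$ and $\mathbf x(t)\to\mathbf x^*$. It is *universal* if it succeeds for every plant and every reference that converges exponentially to $\mathbf x^*$.

**Definition 2.** Let $\mathcal H$ be an undirected graph on $\mathcal N$. A regulator is *$\mathcal H$-local* if each component of $w$ is stored by one player, and each player computes its input and its updates from $X_j$, $y_j$ and the stored components of itself and its neighbors $j$.

Performance is measured by the integral absolute error
$$\mathcal I=\int_0^\infty|\mathbf x(t)-\mathbf x^*|\,dt .$$
This criterion suits games. A player's cost generally depends to first order on the errors of the others, so $\mathcal I$ is the quantity that bounds the accumulated deviation from the equilibrium costs.

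The following condition is used only for lower bounds. It says that the input needed to hold a player at the equilibrium is unknown.

**Assumption 2.** $\phi_{in}(x_i^*,0,\dots,0)\ne0$ for each $i\in\mathcal N$.

**Remark 1.** The theorems of [1] also allow arbitrary initial regulator states and assume no bounds on the parameters. The regulators there do not communicate with each other, which corresponds to a graph $\mathcal H$ without edges. Some of them read $\dot y_i$. Our lower bound allows access to all signals of the optimization module, since these are constant at its rest state.

## 4 Main Results

We first prove the lower bound. We then develop two tools and use them to build regulators of orders $N$ and $N+1$.

### 4.1 A lower bound for all smooth regulators

For $j<n$, fix the $b_{ij}$ and put $\theta_{ij}=0$. Fix also the sign of each $b_{in}$. Let $\mathcal F$ be the family of plants obtained by letting $|b_{in}|>0$ and $\theta_{in}\in\mathbb R$ vary. The uncertain double integrators of [1] contain such a family.

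**Theorem 1.** *Suppose that Assumption 2 holds and $\mathbf y\equiv\mathbf x^*$. Let a regulator of order $\nu$ succeed for every plant in $\mathcal F$. Then $\nu\ge N$. If $n\ge2$ and $\nu=N$, then:*

*(i) for no plant in $\mathcal F$ does the closed loop have an equilibrium with a Hurwitz Jacobian;*

*(ii) for every admissible $(b_{in})_i$ and almost every $(\theta_{in})_i$, one has $\mathcal I=\infty$ from almost every initial state.*

*Proof:* After rescaling and reordering the coordinates, $X=(\mathbf x,\dot{\mathbf x},\dots,\mathbf x^{(n-1)})$ and the closed loop is
$$\mathbf x^{(n)}=B\big(U(X,w)+\Phi(X)c\big),\qquad \dot w=F(X,w). \tag{3}$$
Here $B=\operatorname{diag}(b_{in})$, $\Phi=\operatorname{diag}(\phi_{in})$ and $c_i=\theta_{in}/b_{in}$, with the fixed factors $b_{i1}\cdots b_{i,n-1}$ absorbed into $B$. Put $X^*=(\mathbf x^*,0,\dots,0)$. The matrix $\Phi^*=\Phi(X^*)$ is invertible by Assumption 2.

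*Step 1: $\nu\ge N$.* The limit set of any solution is nonempty, connected and invariant, and $\mathbf x=\mathbf x^*$ on it. Differentiating along solutions in the limit set shows that its points satisfy
$$X=X^*,\qquad U(X^*,w)=-\Phi^*c. \tag{4}$$
Since $c$ is arbitrary, $U(X^*,\cdot):\mathbb R^\nu\to\mathbb R^N$ is onto. Sard's theorem gives $\nu\ge N$.

From now on, let $\nu=N$ and $n\ge2$.

*Step 2: near a Hurwitz equilibrium, all regulator states are integrators.* Suppose that $(X^*,w^*)$ is an equilibrium with a Hurwitz Jacobian for the parameters $(B,c_0)$. By the implicit function theorem, it continues smoothly to all $c$ near $c_0$. By (4), the continuation has the form $(X^*,w(c))$, and $U_w\,w'(c_0)=-\Phi^*$. The square matrices $U_w$ and $w'(c_0)$ are therefore invertible. Thus $w(c)$ covers a neighborhood of $w^*$, and
$$F(X^*,w)=0\quad\text{for all $w$ near $w^*$.} \tag{5}$$
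In particular, $F_w=0$ at the equilibrium.

*Step 3: weaker actuators destabilize the equilibrium.* Keep $c_0$ and replace $B$ by $\tau B$, where $0<\tau\le1$. These plants belong to $\mathcal F$, and $(X^*,w^*)$ remains an equilibrium. Its Jacobian $J_\tau$ is $J_1$ with $N$ rows multiplied by $\tau$, so it is invertible.

Let $U_j$ and $F_j$ be the partial derivatives with respect to $\mathbf x^{(j-1)}$ at the equilibrium. Since $F_w=0$, a number $\lambda\ne0$ is an eigenvalue of $J_\tau$ exactly when
$$\det\big(\lambda^{n+1}I-\tau Q(\lambda)\big)=0,\qquad Q(\lambda)=B\sum_{j=1}^n(\lambda U_j+U_wF_j)\lambda^{j-1}. \tag{6}$$
If $F_1\delta=0$, then $(\delta,0,\dots,0,-U_w^{-1}U_1\delta)\in\ker J_1$, so $\delta=0$. Hence $Q(0)=BU_wF_1$ is invertible.

Substitute $\lambda=\tau^{1/(n+1)}z$ in (6) and divide by $\tau^N$. As $\tau\to0$, the resulting monic polynomial tends to $\det(z^{n+1}I-Q(0))$. Because $n+1\ge3$, every nonzero complex number has an $(n+1)$th root with positive real part. Therefore $J_\tau$ has an eigenvalue with positive real part for all small $\tau$.

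*Step 4: proof of (i).* The polynomial $\tau\mapsto\Xi(J_\tau)$ is nonzero at $\tau=1$, so $J_\tau$ is hyperbolic for all but finitely many $\tau$. By Lemma 1, there are nonconstant periodic orbits arbitrarily close to $(X^*,w^*)$ for plants in $\mathcal F$. Since the regulator succeeds, $\mathbf x\equiv\mathbf x^*$ on such an orbit, and hence $X\equiv X^*$. Then $w$ is constant by (5). This contradiction proves (i).

*Step 5: proof of (ii).* For almost every $c$, the point $-\Phi^*c$ is a regular value of $U(X^*,\cdot)$. The set (4) is then discrete. Every solution thus converges to one of countably many equilibria, and $U_w$ is invertible at each of them.

Fix one of these equilibria. Let $\xi$ be the deviation from it, let $J$ be the Jacobian, and write $\mathbf x-\mathbf x^*=C_o\xi$. The pair $(J,C_o)$ is observable. Indeed, if the output of the linearization vanishes identically, so does the deviation of $X$, and then so does that of $w$, because $BU_w$ is invertible. Choose $L_o$ with $J-L_oC_o$ Hurwitz. Then
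$$\dot\xi=(J-L_oC_o)\xi+L_o(\mathbf x-\mathbf x^*)+O(|\xi|^2).$$
In a norm adapted to $J-L_oC_o$, a solution with $\xi\to0$ eventually satisfies $\frac{d}{dt}|\xi|\le-\gamma|\xi|+C|\mathbf x-\mathbf x^*|$ with $\gamma>0$. Thus $\mathcal I<\infty$ implies $\xi\in L^1$. By (i) and Lemma 2, this happens only on a null set of initial states. $\Box$

**Remark 2.** Step 1 is a form of the internal model principle [10]. The device of scaling an invertible Jacobian until its inertia changes, and then applying a Hopf theorem, is used for reaction networks in [15]. Here Steps 2 and 3 show that it applies to every regulator of order $N$.

### 4.2 Tools for the constructions

#### 4.2.1 An inner loop

In this subsection we drop the player index. For gains $g_1,\dots,g_n$ with $|g_j|\ge1$ and a set point $r$, define
$$s_j=x_1-r+\sum_{l=2}^j\frac{x_l}{g_{l-1}},\qquad u=-g_ns_n,\qquad \|s\|_*=\max_j2^{j-1}|s_j|. \tag{7}$$
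Whatever the gains are,
$$\|s\|_*\le2^n(n|X|+|r|). \tag{8}$$
The following lemma is an incremental version of semiglobal high-gain backstepping [16].

**Lemma 3.** *Let $m\ge1$, $\rho\ge1$, $\eta\in(0,\frac12]$ and $\sigma\in\{\pm1\}^n$. There are gains with the following property. For each plant with $1/m\le\sigma_jb_j\le m$ and $|\theta_j|\le m$, there is a map $h:\mathbb R\to\mathbb R^n$, bounded by $\eta$ and $\eta$-Lipschitz in $\|\cdot\|_*$, such that $E=\|s-h(r)\|_*$ satisfies*
$$\dot E\le-E/\eta+2^n|\dot r| \tag{9}$$
*under (7), for every $C^1$ signal $r$, as long as $|r|<\rho$ and $\|s\|_*<\rho$.*

*Proof:* Put $g_0=1$, $s_{n+1}=0$ and $\alpha_j=b_jg_j/g_{j-1}$. Since $x_{j+1}=g_j(s_{j+1}-s_j)$,
$$\dot s_j=\alpha_j(s_{j+1}-s_j)+\Delta_j(s,r)-\dot r,\qquad \Delta_j=\sum_{l<j}\alpha_l(s_{l+1}-s_l)+\sum_{l\le j}\frac{\phi_l\theta_l}{g_{l-1}}.$$
The function $\Delta_j$ involves only $g_1,\dots,g_{j-1}$. Given these gains, let $\Lambda_j$ bound both $2^{j-1}|\Delta_j|$ and the Lipschitz constant of $2^{j-1}\Delta_j$ with respect to $\|s\|_*+|r|$. The bound is taken over the box $|r|,\|s\|_*\le\rho$ and over the plants in question. Choose the sign and size of $g_j$ so that $\alpha_j\ge4(\Lambda_j+1)/\eta$ for all these plants.

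For $|r|\le\rho$, the map $s\mapsto(s_{j+1}+\Delta_j(s,r)/\alpha_j)_j$ sends the ball $\|s\|_*\le\eta$ into itself. It is $\frac34$-Lipschitz in $s$ and $\frac\eta4$-Lipschitz in $r$. Its fixed point $h(r)$ is therefore $\eta$-Lipschitz, and it is an equilibrium when $r$ is frozen. Extend $h$ by constants outside $[-\rho,\rho]$.

Let $\delta=s-h(r)$. At an index $j$ that attains $\|\delta\|_*$, we have $|\delta_{j+1}|\le|\delta_j|/2$. With $r$ frozen, the derivative of $2^{j-1}|\delta_j|$ is then at most $-(\alpha_j/2-\Lambda_j)E\le-E/\eta$. The motion of $r$ adds at most $(2^{n-1}+\eta)|\dot r|$. $\Box$

#### 4.2.2 Stages

Both regulators are driven by an error signal
$$\mathbf e=P(\mathbf x)+\mathbf d(t),$$
which is formed in one of two ways.

- In *reference mode*, $e_i=x_{i1}-y_i$. Thus $P(\mathbf x)=\mathbf x-\mathbf x^*$ and $\mathbf d=\mathbf x^*-\mathbf y$.
- In *gradient mode*, player $i$ measures $e_i=\partial f_i(\mathbf x)/\partial x_{i1}$. Thus $P=\mathcal P$ and $\mathbf d=0$. This mode is used only in Section 4.4.

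In both modes we require $\mathbf d$ to be continuous, bounded and square integrable.

Following the scanning idea of [5], [6], we divide the range of a scalar state $w_i$ into stages by points $0=a_1<a_2<\cdots$ with $a_{m+1}\ge a_m+6$. Fix sign patterns $\sigma^m\in\{\pm1\}^{N\times n}$ so that each pattern occurs infinitely often. Stage $m$ has positive constants $\rho_m,\eta_m,\epsilon_m$, chosen later. Its gains for player $i$ are those of Lemma 3 for $(m,\rho_m,\eta_m,\sigma_i^m)$.

Let $T_0=1$. Let $T_m\ge T_{m-1}$ bound each $|X_i|$ on the box $|r_i|,\|s_i\|_*\le\rho_m$ of stage $m$. Put
$$R_m=T_{m-1}+m(a_m+3).$$
Note that $R_m$ is known before the constants of stage $m$ are chosen.

Take smooth functions $K_i$, $\epsilon>0$ and $T$ on $\mathbb R$ as follows.

- On $[a_m,a_{m+1}-1]$, $K_i$ is the coefficient vector of the feedback (7) of stage $m$, and $\epsilon=\epsilon_m$.
- The function $T$ is nondecreasing. It equals $T_0$ on $(-\infty,a_1+2]$ and $T_m$ on $[a_m+3,a_{m+1}+2]$.

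Define
$$u_i=K_i(w_i)^T(x_{i1}-r_i,x_{i2},\dots,x_{in}), \tag{10}$$
$$G_i=\Big(1+|X_i|^2+u_i^2+\sum_j\phi_{ij}^2\Big)\,\chi\big(|X_i|-T(w_i)\big). \tag{11}$$
The term $G_i$ will advance the scan when the state is large. It is smooth because it vanishes near $X_i=0$.

Call stage $m$ *suitable* if all of the following hold:

- $1/m\le\sigma^m_{ij}b_{ij}\le m$ and $|\theta_{ij}|\le m$ for all $i,j$;
- $P$ is $m$-Lipschitz and $(1/m)$-strongly monotone;
- $|\mathbf x^*|$, $\|\mathbf d\|_\infty$ and $\|\mathbf d\|_2$ are at most $m$.

For any given plant, game and reference, infinitely many stages are suitable.

**Lemma 4.** *Consider a maximal solution of a closed loop with the inputs (10), where $\mathbf r$ is a smooth function of $w$. Suppose that each component of $w$ is bounded below and that their sum $k$ satisfies $\dot k\ge\sum_i(\epsilon(w_i)e_i^2+G_i)$.*

*(a) If $k$ is bounded, the solution is global and bounded, and $\mathbf x\to\mathbf x^*$.*

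*(b) For all large $m$, $|X_i|\le R_m$ holds for all $i$ until some component of $w$ first exceeds $a_m+2$.*

*Proof:* There is a constant $C_0$, depending on the plant, such that $|\dot X_i|\le C_0G_i$ whenever $|X_i|\ge T(w_i)+1$. Hence
$$|X_i(t)|\le|X_i(0)|+1+\sup_{t'\le t}T(w_i(t'))+C_0\big(k(t)-k(0)\big).$$
In (b), the supremum is at most $T_{m-1}$ and $k\le\nu(a_m+2)$, which gives the claim.

In (a), $w$ is bounded, so $X$ is bounded and the solution is global. Since $\epsilon(w_i)$ is bounded away from zero, $\mathbf e\in L^2$. Then $P(\mathbf x)\in L^2$, and strong monotonicity gives $\mathbf x-\mathbf x^*\in L^2$. As $\dot{\mathbf x}$ is bounded, Barbalat's lemma gives $\mathbf x\to\mathbf x^*$. $\Box$

### 4.3 One state per player

#### 4.3.1 Method development

Each player acts alone in reference mode. Its single state selects the stage and also sweeps the set point. It applies (10) with
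$$\dot w_i=\epsilon(w_i)e_i^2+G_i,\qquad r_i=r(w_i). \tag{12}$$
The sweep is meant to stall as it approaches the correct set point from below. This use of a one-sided attractor follows the idea of [8].

Put
$$a_{m+1}=a_m+2m+10,\qquad A_m=2^n(nR_m+m+2)+m+1,\qquad \eta_m=\tfrac12,$$
$$\rho_m=(2m+3)A_m+1,\qquad \epsilon_m^{-1}=m(2m+3)(2^n+A_m)(2+A_m)^2 .$$
Choose a smooth function $r(\cdot)$ with these properties on each interval $[a_m,a_{m+1}-1]$. It equals $-(m+2)$ on $[a_m,a_m+3]$ and reaches $m+2$ at the right endpoint. It satisfies $0\le r'\le1$, with $r'=1$ wherever $|r|\le m+1$.

#### 4.3.2 Convergence analysis

**Theorem 2.** *For every $n\ge1$, the regulator (10)–(12) is universal. It has order $N$ and needs no communication. For every plant and every exponentially convergent reference, $|\mathbf x(t)-\mathbf x^*|=O(1/t)$ from a nonempty open set of initial states.*

*Proof:* Consider one player and drop its index. Let $m$ be a suitable stage, large enough that $|d(t)|\le me^{-t/m}$. We claim that if
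$$a_m\le w(t_0)\le a_m+2,\qquad |X(t_0)|\le R_m, \tag{13}$$
then $w$ never reaches $a_{m+1}-1$.

Let $r^*$ be the unique solution of $r^*+h_1(r^*)=x^*$, so that $|r^*|\le m+\frac12$. Put
$$\ell=r^*-r,\qquad W=E+me^{-t/m},\qquad q=W/\ell .$$
At $t_0$ we have $1\le\ell\le2m+3$, and $q<A_m$ by (8). Consider the maximal interval starting at $t_0$ on which $\ell>0$ and $q<A_m$.

On this interval, $w<a_{m+1}-1$ and $\ell$ is nonincreasing. The state lies in the box of Lemma 3, so $|X|\le T_m$. Thus $G=0$ when $w\ge a_m+3$, while $r'=0$ when $w\le a_m+3$. Since $h_1$ is $\frac12$-Lipschitz, we obtain
$$\ell/2-W\le|e|\le2\ell+W,\qquad -\dot\ell=\dot r=r'(w)\epsilon_me^2\le\epsilon_m(2+A_m)^2\ell^2. \tag{14}$$
By (9), $\dot W\le-W/m+2^n\dot r$. Therefore
$$\dot q\le-\frac qm+(2^n+q)\frac{\dot r}{\ell}\le-\frac qm+\frac{\ell}{m(2m+3)}. \tag{15}$$
It follows that $q\le\max\{q(t_0),1\}<A_m$. By (14), $\ell$ cannot vanish in finite time. This proves the claim.

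The state $w$ is nondecreasing. If it were unbounded, Lemma 4(b) would give (13) when $w$ first reaches $a_m+2$, for a large suitable $m$. This contradicts the claim. Hence $w$ is bounded, and Lemma 4(a) proves universality.

Finally, start in the interior of the set (13). Since $\dot r\in L^1$, we have $W\to0$. As $e\to0$, (14) gives $\ell\to0$, and (15) then gives $q\to0$. Eventually $|e|\ge\ell/4$ and $r'=1$, so $\dot\ell\le-\epsilon_m\ell^2/16$. Thus $|x_1-x^*|\le2\ell+W=O(1/t)$. $\Box$

### 4.4 One additional state for the whole network

#### 4.4.1 Method development

Let $\mathcal H$ be connected. Attach a new node $0$ to player 1, who stores its state $w_0$, and write $j\sim i$ for adjacency in the enlarged graph. For $w=(w_0,\dots,w_N)$, define $D\in\mathbb R^{N\times(N+1)}$ by
$$(Dw)_i=\sum_{j\sim i}(w_i-w_j),\qquad i\in\mathcal N .$$
This is the Laplacian with row $0$ removed. It has rank $N$, and $D\mathbf 1=0$. With $e_0=0$ and $G_0=0$, we have $(D^T\mathbf e)_i=\sum_{j\sim i}(e_i-e_j)$ for $i=0,\dots,N$.

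The players apply (10) with
$$\mathbf r=-Dw,\qquad \dot w=D^T\mathbf e+p, \tag{16}$$
$$\begin{aligned}p_i={}&\epsilon(w_i)e_i^2+G_i+\big(1+(D^T\mathbf e)_i^2\big)\mu(w_i)\\&+\sum_{m\ge1}\Omega_m\,\chi(a_m+1-w_i)\sum_{j\sim i}\chi(w_j-a_m+1).\end{aligned} \tag{17}$$
The smooth function $\mu\ge0$ equals $1$ on $(-\infty,a_1]$ and on each $[a_m-1,a_m]$, and vanishes on each $[a_m+1,a_{m+1}-2]$. The constants $\Omega_m>0$ are chosen below. The sum over $m$ is locally finite, so the regulator is smooth. Neighbors exchange only $e_i$ and $w_i$.

The $N$ differences $\mathbf r$ act as integrators. The sum $k=\mathbf 1^Tw$ acts as the adaptive gain, since
$$\dot k=\sum_{i=0}^Np_i,\qquad p_i\ge0 .$$
The third term of (17) carries a node across the boundary between two stages. The last term pulls a node into a stage that one of its neighbors has reached.

#### 4.4.2 Convergence analysis

**Theorem 3.** *Suppose that Assumption 1 holds, $n\ge1$ and $\mathcal H$ is connected. The constants can be chosen, depending only on $n$, $\mathcal H$ and the $\phi_{ij}$, so that the regulator (10), (16), (17) of order $N+1$ has the following properties in both modes.*

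*(i) It succeeds for every plant and every continuous bounded $\mathbf d\in L^2$.*

*(ii) If $\mathbf d=0$, then for every plant the closed loop has a Lyapunov stable equilibrium, from a neighborhood of which $\mathbf x\to\mathbf x^*$ exponentially.*

*(iii) For almost every plant, $\mathcal I<\infty$ for every initial state and every continuous bounded $\mathbf d\in L^1$.*

*Proof:* Wherever $\mu(w_i)=1$, we have $\dot w_i\ge\frac34$. Hence $w_i\ge\min\{w_i(0),0\}$, and no node can return to such a region after passing it.

*Step 1: a suitable stage traps the network.* We choose the constants of stage $m$ so that, if the stage is suitable and
$$a_m\le w_i(t_0)\le a_m+2\quad(0\le i\le N),\qquad |X_i(t_0)|\le R_m\quad(i\in\mathcal N), \tag{18}$$
then $k$ stays bounded. Write $\eta=\eta_m$ and set $\epsilon_m=\eta$. The constants $C,C_1,C_2$ below depend only on $n$, $\mathcal H$, $m$ and $R_m$. In particular, they do not depend on $\eta$, $\rho_m$ or the gains of stage $m$.

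Let $r_i^*+h_{i1}(r_i^*)=x_i^*$, so that $|r_i^*|\le m+\frac12$. Define $w^*$ by
$$-Dw^*=\mathbf r^*,\qquad \min_iw_i^*=a_m+3 .$$
Then $|w^*-a_m\mathbf 1|\le C_1$. Put $\tilde w=w-w^*$, $\tilde{\mathbf r}=\mathbf r-\mathbf r^*=-D\tilde w$ and $E^2=\sum_iE_i^2$, and let
$$V=|\tilde w|^2+\sqrt\eta\,E^2 .$$
By (8) and (18), $V(t_0)\le C_2$. Define
$$L^2=2(C_2+2m^3),\quad a_{m+1}=a_m+C_1+L+6,\quad \rho_m=m+1+\big(\|D\|+\eta^{-1/4}\big)L .$$

As long as $V\le L^2$, all nodes lie in $[a_m,a_{m+1}-2)$ and all players are in the box of Lemma 3. Thus $|X_i|\le T_m$, and the last three terms of (17) vanish unless $w_i<a_m+3$. In that case $\tilde w_i<0$. Consequently,
$$\tilde w^Tp\le\eta L|\mathbf e|^2 .$$
Moreover, $|\mathbf x-\mathbf x^*-\tilde{\mathbf r}|\le\eta|\tilde{\mathbf r}|+E$. By the properties of $P$,
$$\tilde{\mathbf r}^T\mathbf e\ge\frac{|\tilde{\mathbf r}|^2}{m}-|\tilde{\mathbf r}|\big(m\eta|\tilde{\mathbf r}|+mE+|\mathbf d|\big),\qquad |\mathbf e|\le2m|\tilde{\mathbf r}|+mE+|\mathbf d| .$$
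Since $p\ge0$, we also have $|\dot{\mathbf r}|\le C(|\mathbf e|+\dot k)$. Using $\tilde w^TD^T\mathbf e=-\tilde{\mathbf r}^T\mathbf e$ and (9), we get
$$\begin{aligned}\dot V\le{}&-\tfrac2m|\tilde{\mathbf r}|^2+2|\tilde{\mathbf r}|\big(m\eta|\tilde{\mathbf r}|+mE+|\mathbf d|\big)+2\eta L|\mathbf e|^2\\&-2\eta^{-1/2}E^2+C\sqrt\eta\,E\,(|\mathbf e|+\dot k).\end{aligned}$$
Now apply
$$2|\tilde{\mathbf r}||\mathbf d|\le\frac{|\tilde{\mathbf r}|^2}{m}+m|\mathbf d|^2,\qquad 2m|\tilde{\mathbf r}|E\le\frac{|\tilde{\mathbf r}|^2}{4m}+4m^3E^2,$$
and use $\sqrt\eta\,E\le\eta^{1/4}L$ in the term containing $\dot k$. The remaining positive terms are $O(\sqrt\eta)(|\tilde{\mathbf r}|^2+E^2+|\mathbf d|^2)$. Hence, for small $\eta$,
$$\dot V\le-\frac{|\tilde{\mathbf r}|^2}{2m}-E^2+2m|\mathbf d|^2+C\eta^{1/4}L\,\dot k . \tag{19}$$
Finally, $k(t)-k(t_0)=\mathbf 1^T(\tilde w(t)-\tilde w(t_0))\le2\sqrt{N+1}\,L$. Integrating (19) gives $V\le\frac12L^2+C\eta^{1/4}L^2$. Fix $\eta$ so small that this is at most $\frac34L^2$. Then $V$ never reaches $L^2$, and $k$ is bounded.

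The choices were made in the order $R_m$, $L$, $\eta_m$, $(a_{m+1},\rho_m)$, gains, $T_m$. None of them depends on the constants $\Omega_1,\Omega_2,\dots$

*Step 2: the nodes enter a stage together.* Choose the $\Omega_m$ recursively. Consider the compact set
$$-m\le w_i\le a_m+2,\qquad |X_i|\le R_m,\qquad |\mathbf e|\le m(\sqrt NR_m+m+1). \tag{20}$$
On it, the terms of (17) containing $\Omega_{m'}$ with $m'>m$ vanish. Let $\Upsilon_m>0$ bound on (20), for every $i$, the absolute value of $\dot w_i$ with its $\Omega_m$ term omitted. Set
$$\Omega_m=\Upsilon_m\big(1+N(a_m+m)\big).$$

Suppose that $k$ is unbounded on a maximal solution. Take a suitable $m$ so large that Lemma 4(b) applies and $-m\le w_i(0)<a_m$ for all $i$. Let $t_1$ and $t_0$ be the first times at which some node reaches $a_m$ and $a_m+2$, respectively. Then (20) holds up to $t_0$.

The $\Omega_m$ term vanishes for $w_i\ge a_m+1$, so $t_0-t_1\ge1/\Upsilon_m$. On the other hand, a node below $a_m$ that has a neighbor at or above $a_m$ moves with speed at least $\Omega_m-\Upsilon_m$. It reaches $a_m$ within time $1/(N\Upsilon_m)$. The enlarged graph has diameter at most $N$, so all nodes reach $a_m$ by time $t_0$.

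Thus (18) holds, and Step 1 gives a contradiction. Hence $k$ is bounded, and Lemma 4(a) proves (i).

*Step 3: proof of (ii).* Fix a suitable stage. The point with $w=w^*+\mathbf 1$ and $s_i=h_i(r_i^*)$ is an equilibrium, and $p_i=\eta e_i^2$ near it. Put
$$V_0=\tilde{\mathbf r}^T(DD^T)^{-1}\tilde{\mathbf r}+\sqrt\eta\,E^2 .$$
The first term has derivative $-2\tilde{\mathbf r}^T\mathbf e+O(|\tilde{\mathbf r}||\mathbf e|^2)$. The estimates leading to (19) therefore give
$$\dot V_0\le-\frac{|\tilde{\mathbf r}|^2}{2m}-E^2+O(V_0^{3/2}),\qquad \dot k=O(V_0).$$
From nearby initial states, $V_0$ decays exponentially and $k$ changes by $O(V_0(0))$. Since $(\mathbf r,k)$ determines $w$, this proves (ii).

*Step 4: a hyperbolic limit gives $\mathcal I<\infty$.* Let $\mathbf d\in L^1$ be continuous and bounded. By (i), the solution is bounded and $p\in L^1$. By the first observation of the proof, each $w_i$ eventually stays in one interval $(a_{m_i},a_{m_i+1}-1)$. From then on, $\xi=(X,\mathbf r)$ satisfies
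$$\dot\xi=f(\xi)+\zeta(t),\qquad \zeta=(0,-DD^T\mathbf d-Dp)\in L^1 .$$
Here $f$ consists of (1) under the fixed feedbacks of the stages $m_i$, together with $\dot{\mathbf r}=-DD^TP(\mathbf x)$.

Because $\zeta$ is integrable, Gronwall's inequality shows that the limit set of $\xi$ is invariant under $f$. On this set $\mathbf x=\mathbf x^*$. The equations (1) then determine $x_{i2},\dots,x_{in},u_i$ successively as constants, and (7) determines $r_i$. So $\xi$ converges to the unique equilibrium $\xi^*$ of $f$.

Suppose that $J=Df(\xi^*)$ is hyperbolic, and split $\xi-\xi^*$ into its stable and unstable parts $\delta_s$ and $\delta_u$. In adapted norms and for large $t$,
$$\tfrac d{dt}\big(|\delta_s|-|\delta_u|\big)\le-\gamma\big(|\delta_s|+|\delta_u|\big)+C'|\zeta|$$
for some $\gamma,C'>0$. The function differentiated on the left is bounded. Integration gives $\xi-\xi^*\in L^1$, and hence $\mathcal I<\infty$.

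*Step 5: $J$ is hyperbolic for almost every plant.* There are countably many tuples $(m_i)$, so we may fix one. Use the coordinates $(b,c)$ with $\theta_{ij}=b_{ij}c_{ij}$; this change preserves null sets. The equilibrium satisfies
$$x^*_{i,j+1}=-c_{ij}\phi_{ij}(x^*_{i1},\dots,x^*_{ij}).$$
It does not depend on $b$, so $J(b,c)$ is affine in $b$.

First let $c=0$. By choosing $b$, we can give the numbers $\alpha_j$ in the proof of Lemma 3 any positive values. As in that proof, we can thus make every inner loop exponentially stable for frozen $\mathbf r$, with steady state $\mathbf x=\mathbf r$. Multiplying $b$ by a large factor gives a linear two-time-scale system with a Hurwitz fast part and the slow matrix $-DD^TP'(\mathbf x^*)$. By strong monotonicity the slow matrix is Hurwitz, with Lyapunov matrix $(DD^T)^{-1}$. Hence $J(b^0,0)$ is Hurwitz for some $b^0$.

Write $c_j=(c_{ij})_i$. For fixed $c_1,\dots,c_{j-1}$ and $c_{j+1}=\dots=c_n=0$, the matrix $J(b^0,c)$ is affine in $c_j$. Thus $\Xi(J(b^0,c))$ is a polynomial in $c_j$. Starting from $\Xi(J(b^0,0))\ne0$, induction on $j$ and Fubini's theorem show that $\Xi(J(b^0,c))\neq0$ for almost every $c$. For each such $c$, $\Xi(J(b,c))$ is a nonzero polynomial in $b$. Therefore $J$ is hyperbolic for almost every $(b,c)$, which proves (iii). $\Box$

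## 5 Discussions on Communication among the Regulators

Call a universal regulator *efficient* if, for every plant and $\mathbf y\equiv\mathbf x^*$, it gives $\mathcal I<\infty$ on a set of initial states of positive measure. The preceding theorems determine the minimal order for every undirected graph.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge2$. Let $\mathcal H$ have $\kappa$ connected components. The minimal order of a universal $\mathcal H$-local regulator is $N$. The minimal order of an efficient one is $N+\kappa$. Both numbers are unchanged if all control directions are known.*

*Proof:* The first number follows from Theorems 1 and 2. For the second, note that Theorem 1 and the reference mode of Theorem 3 use the game only through $\mathbf x^*$, so they apply to each component separately. Theorem 3 gives an efficient regulator with one extra state per component.

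Conversely, the components are decoupled when $\mathbf y\equiv\mathbf x^*$. By Theorem 1, a component with $N'$ players needs at least $N'$ states. If it has exactly $N'$, then for some plant $\mathcal I<\infty$ only on a null set. Finally, Theorem 1 was proved for fixed signs. $\Box$

Thus regulators that do not communicate need $2N$ states to be efficient, which is the number used in [1] for double integrators. The same number suffices for the players that take $6N$ states in [1], and for all higher orders. If the regulators may use a connected graph, the number drops to $N+1$.

**Remark 3.** Theorem 1 also applies to a complete smooth time-invariant seeker, by letting $w$ contain all of its internal states. In gradient mode, Theorem 3 is a complete seeker with $N+1$ states. So when players can measure their own gradients, $N+1$ is the minimal order of an entire efficient seeker on a connected graph, under the assumptions of Corollary 1.

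**Remark 4.** The constructions establish minimality and are not tuned designs. Their gains grow rapidly, the network regulator scans $2^{nN}$ sign patterns, and its constants are computed offline from the graph and all the $\phi_{ij}$. The lower bound uses smoothness, time invariance, arbitrary initial regulator states and the absence of a known lower bound on $|b_{in}|$. We make no claim when one of these conditions is dropped.

## 6 An Example

This example can be checked by hand. It illustrates Theorem 1 and shows that $n\ge2$ is needed there. Take one player with $x^*=0$ and $y\equiv0$, and let $N_0(s)=s^2\sin s$ be the function used in [1].

### 6.1 A first-order player

For $\dot x=bu+\theta$, consider the following law of nonlinear PI type (cf. [7]):
$$\dot w=x,\qquad u=N_0(s),\qquad s=x+w .$$
With $\Gamma(s)=bN_0(s)+\theta$, the closed loop is $\dot s=\Gamma(s)+s-w$, $\dot w=s-w$. The square $[-\beta,\beta]^2$ is forward invariant for every large $\beta$ with $b\sin\beta=-|b|$, so all solutions are bounded. Moreover,
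$$\frac d{dt}\Big(\int_0^s\Gamma-\frac{x^2}2\Big)=\Gamma(s)^2 .$$
By LaSalle's principle, $\Gamma(s)=0$ on every limit set. The zeros of $\Gamma$ are isolated, so $\dot s=0$ there, and hence $x\to0$.

The characteristic polynomial at an equilibrium is $\lambda^2-\Gamma'\lambda-\Gamma'$. It is Hurwitz at the infinitely many zeros of $\Gamma$ with $\Gamma'<0$. So for this first-order player, one state gives both global convergence and exponentially stable equilibria.

### 6.2 A second-order player

For $\ddot x=bu+\theta$, try the same law with $s=x+\dot x+w$. Let $\theta=0$ and $b>0$. The equilibrium $(x,\dot x,w)=(0,0,\pi)$ has the characteristic polynomial
$$\lambda^3+\pi^2b\,(\lambda^2+\lambda+1).$$
This is Hurwitz for $b>\pi^{-2}$. It equals $(\lambda+1)(\lambda^2+1)$ at $b=\pi^{-2}$, and has two unstable roots for smaller $b$. By Lemma 1, the action oscillates forever from some initial state, for some $b$ near $\pi^{-2}$. Theorem 1 shows that no smooth one-state regulator can succeed for all $b>0$ and all $\theta$ while keeping an exponentially stable equilibrium.

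## 7 Conclusion

We have determined the minimal order of smooth, time-invariant, globally convergent regulators for Nash equilibrium seeking by strict-feedback players of order at least two whose equilibrium inputs are unknown. Convergence needs exactly $N$ states. An integrable error on a set of initial states of positive measure, for every plant, needs exactly one more state per connected component of the regulators' graph. The extra state is forced by the unknown size of the control coefficients. Their unknown signs cost no additional states.
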